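# Convex Margin Calibration Learns Polytopes from Arbitrarily Selected Positives and Unlabeled Data in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— In many applications of positive and unlabeled (PU) learning, the labeled examples come from a detector that recognizes only part of the positive class, and the negatives lie on all sides of that class. We prove that a margin in the unlabeled data overcomes both difficulties through one convex program. The positive class may be any distribution on $\mathbb R^d$ with a Poincaré inequality, including any log-concave distribution. The labeled positives may be any fixed fraction of it, selected adversarially. The negatives may have any distribution outside a thin margin around an unknown polytope with $M$ facets. For every fixed margin and accuracy, stochastic gradient descent learns the whole positive class in time $d^{\widetilde O(\log^2M)}$, without the class prior or the selection rule. The main ingredient is a convex replacement for the hat loss that controls the gradient of the logarithm of the score. We also prove statistical query lower bounds of $d^{\Omega(\log M)}$ and $d^{\Omega(1/\gamma)}$, where $\gamma$ is the relative margin.**

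***Index Terms*— Hat loss, label calibration, Poincaré inequality, polytopes, positive and unlabeled learning, selection bias.**

## I. Introduction

PU learning builds a binary classifier without labeled negatives. Gong *et al.* [1] motivate it with two situations. In the first, an existing system flags some fake reviews and says nothing about the other reviews. In the second, a few water regions of an image are annotated, while the remaining land types are too varied to collect. The first situation produces positives that are plentiful but unrepresentative, because some kinds of positives are never flagged. The second produces negatives that no single hyperplane can cut off.

Formally, let $\mu$ and $\nu$ be the positive and negative distributions on $\mathbb R^d$, and let $\pi$ be the class prior. The learner draws unlabeled examples from $U=\pi\mu+(1-\pi)\nu$ and labeled positives from a distribution $Q$. It seeks a classifier $h$ with small error
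$$R(h)=\pi\mu(h=-1)+(1-\pi)\nu(h=+1).$$

The relevant guarantees fall into three groups. The first assumes $Q=\mu$ [1]–[3]. The second permits selection bias, provided that all parts of the positive class are labeled at some minimum rate or that the bias has a prescribed form [4]–[6]. The third propagates labels through clusters, using either exponentially many examples or an oracle for a learning or nonconvex optimization problem [8]–[10].

The large-margin label-calibrated SVM (LLSVM) of [1] proposes a remedy. A hat loss finds the empty margin around the positive cluster, and a calibration term stops the classifier from accepting everything. Its objective is nonconvex, however, and its analysis covers one hyperplane and unbiased positives. We ask whether this mechanism can efficiently recover a positive class that is mostly unlabeled and is surrounded by negatives.

The obstacle is the number $M$ of directions in which negatives can lie. A method that fits a polynomial to the label must approximate the OR of $M$ bits. For arbitrary negatives this requires degree $\Omega(\sqrt M)$ [16].

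We therefore do not approximate the label. We seek a score $G$ that is tiny on the labeled positives and satisfies $\|\nabla G\|\le\Lambda G$ on the unlabeled data. This condition is convex in $G$. It limits the variation of $\log G$ within a cluster, but imposes nothing in an empty margin. It is also preserved by sums, so the scores of different facets can be added.

Algorithmically, this gives a convex objective with the same three data terms as LLSVM. Theoretically, we show that its excess value bounds the classification error, and that degree $\widetilde O(\log^2M)$ makes the excess small. To our knowledge, this is the first quasi-polynomial guarantee for extending labels from an arbitrary part of a high-dimensional cluster to a boundary with polynomially many facets.

## II. Related Work

Unbiased and nonnegative risk estimators [2], [3] use the class prior and representative positives. Under selection bias, the bounds of Coudray *et al.* [4] and the realizable bounds of Mansouri and Ben-David [5] depend on a lower bound for the labeling probability or for a weight ratio. Kato *et al.* [6] assume that selection preserves the order of the class posterior. Hammoudeh and Lowd [7] allow an arbitrary positive shift at test time, but use a training population for which the positives are representative. In our setting, the labeling probability may vanish on most of the class.

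The idea of growing a confident region through a well-connected class is due to Balcan *et al.* [9], who assume two views and a learner from positive data. Wei *et al.* [10] analyze global minimizers of nonconvex self-training objectives under a related expansion condition. Density-based guarantees [8] have sample complexity exponential in the dimension.

Among efficient methods, Cao and Vempala [11] find one deleted slab, without labels, in an affine image of a product of identical symmetric log-concave distributions. Kothari and Steinhardt [12] cluster Poincaré distributions whose means are separated by a large multiple of the Poincaré scale. Our margin may be any fixed fraction of that scale.

With labels from both classes, polytopes can be learned to constant accuracy in time $d^{O(\log M)}$ under a Gaussian marginal [17]. The distribution-free algorithms of [18], [19] measure the margin against the radius of the data, which here is typically of order $\sqrt d$. For $M=d$, their bounds are exponential in a power of $d$.

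Several of our tools have earlier sources.

- Gradient penalties on unlabeled data appear in [14], and a penalty on relative changes of the posterior appears in [15].
- Adding one polynomial per facet is the device of Klivans and Servedio [18].
- Our level-set argument follows Gromov and Milman [20].
- Our approximations use the classical Meixner–Pollaczek and Laguerre generating functions. See [21] for weighted approximation.
- Our lower bounds use the hidden-direction method of [22]. Hsu *et al.* [23] prove a related bound for agnostic learning of polytopes.

## III. Proposed Method

Section III-A states the assumptions and the objective. Section III-B describes the optimization, and Section III-C fixes the parameters.

### A. Model

Let $\sigma>0$ and $\gamma,\alpha\in(0,1]$. We make three assumptions.

**(A1) Cluster.** Every bounded $C^1$ function $f$ satisfies $\operatorname{Var}_\mu f\le\sigma^2\mathbb E_\mu\|\nabla f\|^2$.

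**(A2) Margin.** There are functions $\tau_j(x)=w_j^\top x-b_j$, $1\le j\le M$, with $\|w_j\|=1$, such that
$$\max_j\tau_j\le0\quad\mu\text{-a.s.},\qquad \max_j\tau_j\ge\gamma\sigma\quad\nu\text{-a.s.}$$

**(A3) Coverage.** $Q(A)\le\mu(A)/\alpha$ for every measurable set $A$.

By the recent proof of the Kannan–Lovász–Simonovits conjecture [24, Theorem 1.1], every log-concave $\mu$ satisfies (A1) with $\sigma^2=C\|\operatorname{Cov}\mu\|_{\rm op}$, for a universal constant $C$.

Assumption (A2) holds, for example, if the negatives lie in $M$ convex sets, each at distance at least $\gamma\sigma$ from the convex hull of the positives. No single hyperplane needs an empty slab, since negatives excluded by one facet may lie on the hyperplane of another.

Assumption (A3) holds if a positive $x$ is labeled with an arbitrary probability $e(x)\in[0,1]$ and $\mathbb E_\mu e\ge\alpha$.

The learner is given $\sigma,\gamma,\alpha$ and $M$, for which conservative bounds suffice. Until Section IV-C we rescale so that $\sigma=1$.

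We use a score $G$ that is small on positives and large on negatives. With $z_+=\max(z,0)$, define the *relative hat loss*
$$H_G(x)=\big(\|\nabla G(x)\|/\Lambda-G(x)\big)_+$$
and the objective
$$\mathcal L(G)=\kappa\,\mathbb E_QG^2+\kappa\,\mathbb E_UH_G^2+\mathbb E_U(1-G)_+^2. \tag{1}$$

The first term fits the labeled positives. The third is a per-example calibration term, as in [1], which pushes unlabeled examples toward the negative class.

To understand the second term, take $G=\Phi(\omega^\top x+b)$ with $\Phi'(z)^2=e^{-3z^2}$. Then $\|\nabla G\|^2$ equals $\|\omega\|^2$ times the smoothed hat loss of [1], [13]. The function $H_G$ charges only the part of the gradient that exceeds $\Lambda G$. All three terms are convex in $G$.

### B. Optimization

We let $G$ be a polynomial of degree at most $k$, with monomial coefficient vector $\theta$. Put $N=dk$. After moving the origin to one labeled positive, we restrict the coefficients to $\|\theta\|\le N^{3k}$ and ignore examples outside $\mathcal B=\{\|x\|\le N^4\}$. A pair $x\sim Q$, $x'\sim U$ incurs the convex loss
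$$\ell(\theta)=\kappa G(x)^2\mathbf 1_{\mathcal B}(x)+\big[\kappa H_G(x')^2+(1-G(x'))_+^2\big]\mathbf 1_{\mathcal B}(x'). \tag{2}$$
We minimize its expectation $\widetilde{\mathcal L}$ by projected stochastic gradient descent (SGD).

### C. Choice of the Parameters

For an accuracy parameter $\varepsilon\in(0,1/2)$, set
$$L=\Big\lceil\ln\frac2{\alpha\varepsilon}\Big\rceil,\quad m=\Big\lceil\ln\frac{ML}\gamma\Big\rceil+2,\quad \Lambda=\frac{112m}\gamma,\quad \kappa=e^{12\Lambda L},\quad J=8\Lambda L. \tag{3}$$
With a sufficiently large universal constant $C$, the degree is
$$k=\big\lceil e^{CL/\gamma}m^2\ln m\big\rceil. \tag{4}$$

The dependence on $\gamma,\alpha,\varepsilon$ improves under an optional tail condition.

**(A4) Light tails.** For a known $K\ge1$, there are numbers $c_j$ such that $\mathbb E\exp((\tau_j-c_j)^2/K^2)\le2$ for every $j$, under both $\mu$ and $\nu$.

Under (A4), one may instead take
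$$k=\big\lceil CK^2m^2L^2/\gamma^4\big\rceil. \tag{5}$$
In both cases $N\ge k\ge J\ge5000$.

**Algorithm 1: Convex Margin Calibration**

1. Draw one example from $Q$ and move the origin to it.
2. Starting from $\theta=0$, run projected SGD on (2), with a fresh pair at each step.
3. Let $\widehat G$ be the average of the iterates.
4. Output $h(x)=+1$ if $x\in\mathcal B$ and $\widehat G(x)<1/2$, and $h(x)=-1$ otherwise.

## IV. Theoretical Analyses

We first bound the cost of Algorithm 1, then its error, and finally prove the lower bounds.

### A. Computational Complexity

There are at most $N^k$ monomials, and $\kappa,1/\varepsilon\le e^{2k}$. On the coefficient ball, the subgradients of (2) therefore have norm at most $N^{C'k}$ for a universal $C'$.

For a convex stochastic objective on a ball of radius $r$, with subgradients bounded by $g$, averaged projected SGD with $p$ steps of size $r/(g\sqrt p)$ has expected excess value at most $rg/\sqrt p$ [25, Ch. 14]. Thus $p=N^{O(k)}$ steps give
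$$\mathbb E\,\widetilde{\mathcal L}(\widehat G)\le\min_{\|\theta\|\le N^{3k}}\widetilde{\mathcal L}(G)+\varepsilon. \tag{6}$$
The numbers of examples and of arithmetic operations are both $N^{O(k)}$.

### B. Generalization Bound

***Theorem 1:*** *Assume (A1)–(A3), and choose $k$ by (4). Algorithm 1 uses $(dk)^{O(k)}$ examples and arithmetic operations, and its output satisfies*
$$\mathbb E\,R(h)\le27\varepsilon.$$
*For fixed $\gamma,\alpha,\varepsilon$ and $d\ge2$, the cost is $d^{\widetilde O(\log^2M)}$. If (A4) also holds, the cost bound $(dk)^{O(k)}$ and the error bound hold with $k$ given by (5).*

The proof needs several lemmas. Write $\bar x=\mathbb E_\mu x$.

***Lemma 2 (Exponential Tails, [26]):*** *Under (A1) with $\sigma=1$, every unit vector $w$ satisfies $\mathbb E_\mu e^{w^\top(x-\bar x)}\le3$. Consequently,*
$$\mathbb E_\mu e^{|w^\top(x-\bar x)|}\le6,\qquad \mu(\|x-\bar x\|>r)\le6d\,e^{-r/\sqrt d}.$$

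The next lemma shows that a score with objective value near $\pi$ classifies well, even where $Q$ has no mass.

***Lemma 3 (Calibration):*** *Under (A1) and (A3), every $C^1$ function $G$ satisfies*
$$\pi\mu(G\ge\tfrac12)+(1-\pi)\nu(G<\tfrac12)\le4(\mathcal L(G)-\pi)+13\varepsilon. \tag{7}$$
*This remains true if $\nu$ is replaced, on both sides, by any measure of mass at most one.*

*Proof:* The claim is immediate if $\mathcal L(G)>2$. If $\pi<\varepsilon$, the left side is at most $\varepsilon+4\mathcal L(G)$, which also suffices. We may therefore assume
$$\mathbb E_QG^2\le2/\kappa,\qquad \mathbb E_\mu H_G^2\le2/(\kappa\varepsilon).$$

For $0\le i\le L$, put $y_i=\varepsilon e^{4\Lambda(i-L)}$ and $a_i=\mu(G\le y_i)$. Markov's inequality gives $Q(G>y_0)\le1/2$, so $a_0\ge\alpha/2$ by (A3). Also,
$$\mathbb E_\mu H_G^2/y_0^2\le2e^{-4\Lambda L}/\varepsilon^3\le\alpha\varepsilon.$$

Fix $i<L$. Since $\int_{y_i}^{y_{i+1}}dy/(3\Lambda y)>1$, there is a $C^1$ function $\chi$ that equals $0$ below $y_i$, equals $1$ above $y_{i+1}$, and satisfies $0\le\chi'(y)\le1/(3\Lambda y)$ in between. From $\|\nabla G\|\le\Lambda(G+H_G)$ we get
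$$\|\nabla\chi(G)\|\le\tfrac13(1+H_G/y_0)\,\mathbf 1\{y_i<G<y_{i+1}\}.$$
The variance of $\chi(G)$ is at least $a_i(1-a_{i+1})$. Hence (A1) yields
$$4a_i(1-a_{i+1})\le a_{i+1}-a_i+\alpha\varepsilon. \tag{8}$$

Suppose that $a_L<1-\varepsilon$. Then $\alpha\varepsilon\le2a_i(1-a_{i+1})$, and (8) gives $a_{i+1}-a_i\ge2a_i(1-a_{i+1})$. Dividing by $(1-a_i)(1-a_{i+1})$ shows that the odds $a_i/(1-a_i)$ at least triple at every step. The final odds are then at least $3^L\alpha/2\ge1/\varepsilon$, a contradiction.

Thus $\mu(G>\varepsilon)\le\varepsilon$, and the first term of (7) is at most $\varepsilon$. The calibration term of (1) gives
$$\mathcal L(G)\ge\pi(1-\varepsilon)^3+\tfrac14(1-\pi)\nu(G<\tfrac12).$$
So the second term of (7) is at most $4(\mathcal L(G)-\pi+3\varepsilon)$. □

It remains to construct a polynomial with objective value near $\pi$. For each facet, we multiply a step that jumps inside the margin by an exponential ramp. The ramp makes the jump occur at a negligible absolute height.

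For even $D$, let $\operatorname{ch}_D(t)=\sum_{r\le D,\ r\text{ even}}t^r/r!$. We use three elementary facts:
$$|\operatorname{ch}_D'|\le\operatorname{ch}_D,\qquad \cosh t\le2\operatorname{ch}_D(t)\ \ (|t|\le D/4),\qquad \operatorname{ch}_D(t)\le\vartheta^{-D}e^{\vartheta|t|}\ \ (0<\vartheta\le1). \tag{9}$$
The first holds because the Taylor polynomials of $e^{\pm t}$ of even degree are positive. For the second, the omitted terms sum to at most $\sum_{r\ge2,\ r\text{ even}}(e/4)^r<1$. The third holds term by term.

***Lemma 4 (Step):*** *For every $R\ge1$, there are an even $D=e^{O(R)}$ and a polynomial $S\ge1$ of degree at most $D$ such that:*

1. *$|S'|\le4S$ outside $(0,1)$;*
2. *$S\le4\operatorname{ch}_D$ on $(-\infty,0]$, and $S\ge e^R$ on $[1,\infty)$;*
3. *$S\le4e^R$ and $|S'|\le7\sqrt R\,e^R$ on $[0,1]$.*

*Proof:* We first approximate $e^{i\xi t}$ for $|\xi|\le\Omega:=18R$. Expand
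$$e^{t\arctan z}=\sum_{j\ge0}P_j(t)z^j,\qquad |z|<1.$$
Each $P_j$ has degree at most $j$. Since $|\operatorname{Re}\arctan z|<1$, Cauchy's estimate gives $|P_j(t)|\le e^{|t|}$. For $|t|\ge2$, the circle $|z|=1/|t|$ gives the further bound $|P_j(t)|\le e^2|t|^j$.

At $z=i\tanh\xi$, the series equals $e^{i\xi t}$. Keep the terms with $j<n$, and put $D_0=64n^2$.

- If $|t|\le16n^2$, then (9) and $1-\tanh\Omega\ge e^{-2\Omega}$ bound the error by $4e^{2\Omega}\exp(-ne^{-2\Omega})\operatorname{ch}_{D_0}(t)$.
- If $|t|>16n^2$, the error is at most $1+e^2\sum_{j<n}|t|^j\le|t|^n$. Meanwhile $\operatorname{ch}_{D_0}(t)\ge(|t|/4n)^{4n}\ge|t|^{2n}$.

Hence some $n=e^{O(R)}$ gives error at most $e^{-5R}\operatorname{ch}_{D_0}(t)$ for all real $t$.

Let $\psi$ be the distribution function of $\mathcal N(1/2,1/(36R))$, and let $\delta=e^{-R}/2$. Then $\psi'\le2.4\sqrt R$ everywhere, $\psi'\le\delta$ outside $(0,1)$, and $\psi\le\delta$ on $(-\infty,0]$. Moreover,
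$$\psi'(t)=\psi'(\tfrac12)\,\mathbb E e^{i\xi(t-1/2)},\qquad \xi\sim\mathcal N(0,36R).$$
Discard the event $|\xi|>\Omega$, which has probability at most $e^{-4.5R}$. Substitute the approximations above and take the real part. This gives a polynomial within $\delta\operatorname{ch}_{D_0}$ of $\psi'$.

Let $q$ be its antiderivative with $q(0)=\psi(0)$, and set $D=D_0+2$. Since $\int_0^t\operatorname{ch}_{D_0}=\operatorname{ch}_D'(t)$, both $|q-\psi|$ and $|q'-\psi'|$ are at most $\delta\operatorname{ch}_D$. Define $S=2e^Rq+2\operatorname{ch}_D$. Then
$$\operatorname{ch}_D\le S-2e^R\psi\le3\operatorname{ch}_D,\qquad |S'-2e^R\psi'|\le3\operatorname{ch}_D.$$
The three claims follow from these inequalities and the bounds on $\psi$. □

***Lemma 5 (Ramp):*** *Let $0<a\le1\le\lambda$ and $0<\delta\le1/2$. There is a polynomial $A\ge0$ of degree $O\big(\frac\lambda a(\lambda+\ln\frac1{a\delta})\big)$ such that $|A'|\le8\lambda A$ on $\mathbb R$ and*
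$$\sqrt{A(t)}\le2\big(e^{\lambda t}+\delta e^{a|t|}\big)\ \ (t\le2),\qquad A(t)\ge e^{4\lambda}/4\ \ (t\ge2).$$

*Proof:* Put $\zeta(z)=2az/(1-z)$, and expand $e^{t\zeta(z)}=\sum_jP_j(t)z^j$. Each $P_j$ has degree at most $j$ and nonnegative coefficients.

Let $z_0=\lambda/(\lambda+2a)$ and $z_1=\lambda/(\lambda+a)$. Then $\zeta(z_0)=\lambda$ and $z_0/z_1\le1-a/(3\lambda)$. On the circle $|z|=z_1$, we have $|\zeta|\le2\lambda$ and $\operatorname{Re}\zeta\ge-a$. Cauchy's estimate for $\zeta^re^{t\zeta}$ therefore gives
$$|P_j^{(r)}(t)|\le z_1^{-j}(2\lambda)^re^{4\lambda+a|t|}\qquad(t\le2,\ r\ge0).$$

Set $q=\sum_{j\le n}P_jz_0^j$ with $n=\lceil\frac{3\lambda}a(4\lambda+\ln\frac{3\lambda}{a\delta})\rceil$. Summing the geometric tail yields
$$|q^{(r)}(t)-\lambda^re^{\lambda t}|\le\delta(2\lambda)^re^{a|t|}\qquad(t\le2,\ r\ge0). \tag{10}$$

Let $u_r=q^{(r)}/(4\lambda)^r$ and $A=\sum_{r\ge0}u_r^2$. Then $A'=8\lambda\sum_ru_ru_{r+1}$, so $|A'|\le8\lambda A$. The upper bound follows from $\sqrt A\le\sum_r|u_r|$ and (10). Finally, (10) gives $q(2)\ge e^{2\lambda}/2$, and $q$ is nondecreasing on $[0,\infty)$. □

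***Lemma 6 (One Facet):*** *Let $\tau\le0$ be a random variable with $\mathbb Ee^{|\tau-\mathbb E\tau|}\le6$. There is a polynomial $g\ge0$, of degree at most the $k$ in (4), such that:*

1. *$g\ge1$ on $[\gamma,\infty)$;*
2. *$|g'|\le\frac\Lambda2(g+\frac1M)$ on $\mathbb R$, and $|g'|\le\frac\Lambda2g$ on $(-\infty,0]$;*
3. *$\mathbb Eg(\tau)^2\le e^{-2J}$.*

*Proof:* Let $\Delta=-\mathbb E\tau$. If $\Delta>4J$, take $D=2\lceil4J\rceil$ and
$$g(t)=\operatorname{ch}_D((t+\Delta)/2)\big/\operatorname{ch}_D(2J).$$
Claim 1 holds by monotonicity. By (9), $|g'|\le g/2$ and the denominator is at least $e^{2J}/4$. Thus $\mathbb Eg(\tau)^2\le96e^{-4J}\le e^{-2J}$.

Now suppose that $\Delta\le4J$. Take $S$ and $D$ from Lemma 4 with $R=3J/m=2688L/\gamma$. Take $A$ from Lemma 5 with
$$\lambda=3m,\qquad a=\gamma/24,\qquad \delta=(a/m)^{Dm}.$$
Define
$$f(y)=4e^{-4\lambda}A(y)\big(e^{-R}S(y)\big)^m,\qquad g(t)=f(2t/\gamma).$$
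The degree is $O(Dm^2\gamma^{-1}\ln(m/\gamma))$, which is at most (4). Claim 1 holds because $f\ge1$ on $[2,\infty)$.

Outside $(0,1)$, we have $|f'|\le(8\lambda+4m)f=28mf$. On $[0,1]$, we have $A\le9e^{2\lambda}$, so
$$|f'|\le36e^{-6m}4^m\,m(24+2\sqrt R)\le1000\,m\sqrt R\,e^{-4m}\le28m/M.$$
The last step uses $\sqrt R\le52L/\gamma$ and $e^m\ge e^2ML/\gamma$. Since $(2/\gamma)\,28m=\Lambda/2$, claim 2 follows.

For $y\le0$, Lemmas 4 and 5 together with (9) give
$$A(y)\le8\big(e^{-6m|y|}+\delta^2e^{2a|y|}\big),\qquad S(y)^m\le4^m\min\big(e^{m|y|},\ \delta^{-1}e^{a|y|}\big).$$
Use the first bound in the minimum with the first summand, and the second bound with the second summand. This gives $f(y)\le e^{-Rm+3a|y|}$, that is, $g(t)\le e^{-3J+|t|/4}$ for $t\le0$. Therefore
$$\mathbb Eg(\tau)^2\le6e^{-6J+\Delta/2}\le e^{-2J}.\qquad\square$$

***Lemma 7 (A Good Score):*** *In either case of Theorem 1, suppose that $\|\bar x\|\le N^2$. There is a polynomial $G^*$ of degree at most $k$ and coefficient norm at most $N^{3k}$ with $\mathcal L(G^*)\le\pi+\varepsilon$.*

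*Proof:* We take $G^*=\sum_jg_j(\tau_j)$. Put $\eta=Me^{-J}\le e^{-7\Lambda L}$.

*Arbitrary negatives.* Let $g_j$ be given by Lemma 6 for the law of $\tau_j$ under $\mu$. Lemma 2 supplies the required tail bound.

At a positive point, $\|\nabla G^*\|\le\Lambda G^*/2$. At a negative point, some $\tau_j$ is at least $\gamma$, so $G^*\ge1$ and
$$\|\nabla G^*\|\le\sum_j|g_j'(\tau_j)|\le\tfrac\Lambda2(G^*+1)\le\Lambda G^*. \tag{11}$$
Thus the second term of (1) vanishes and the third is at most $\pi$. By (A3) and Minkowski's inequality, the first is at most $\kappa\eta^2/\alpha\le\varepsilon$.

*Light tails.* Under (A4), let
$$\phi_0(t)=\min\Big\{2,\ \big(e^{\Lambda(t-\gamma/3)_+/2}-1\big)/M\Big\}.$$
This function vanishes for $t\le\gamma/3$, equals $2$ for $t\ge2\gamma/3$, and satisfies $0\le\phi_0'\le\frac\Lambda2(\phi_0+\frac1M)$ almost everywhere.

Let $\phi$ be its convolution with $\mathcal N(0,s^2)$, where $s=\gamma/(6\sqrt J)$. Convolution preserves the differential inequality. Gaussian tail bounds give $\phi\ge1$ on $[\gamma,\infty)$ and $\phi,\phi'\le e^{-J}$ on $(-\infty,0]$. Fourier inversion gives
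$$\phi'(c_j+y)=\int c(\xi)e^{i\xi y}\,d\xi,\qquad |c(\xi)|\le\tfrac13e^{-s^2\xi^2/2}.$$

Discard the frequencies $|\xi|>\Omega:=18J/\gamma$, and replace $e^{i\xi y}$ by its Taylor polynomial of degree $k-1$. Take the real part and integrate, matching the value $\phi(c_j)$. The resulting polynomial $g_j$ and its derivative approximate $\phi$ and $\phi'$ at $c_j+y$ within
$$s^{-1}\Big(e^{-4J}+(1+|y|)\frac{(\Omega|y|)^k}{k!}\Big). \tag{12}$$
For the discarded frequencies we used $|\int_0^ye^{i\xi t}dt|\le2/\Omega\le1$.

By (A4), the $L^r$ norm of $y=\tau_j-c_j$ is $O(K\sqrt r)$. The degree (5) is at least a large constant times $K^2\Omega^2$. Hence (12) has $L^2$ norm at most $e^{-J}$ under both $\mu$ and $\nu$.

Under $\mu$, the functions $G^*$ and $\nabla G^*$ now have $L^2$ norms at most $2\eta$. Under $\nu$, they are within $\eta$ in $L^2$ of $F=\sum_j\phi(\tau_j)$ and $\nabla F$, where $F\ge1$ and $H_F=0$ as in (11). Therefore
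$$\mathcal L(G^*)\le\pi+5\eta+20\kappa\eta^2/\alpha\le\pi+\varepsilon.$$

*Coefficient norm.* We claim that each $|g_j|$ is at most $e^k$ on an interval $[t_0-1,t_0+1]$ with $|t_0-\mathbb E_\mu\tau_j|\le k$. In the first case, Markov's inequality gives a point $t_0$ within $3$ of the mean at which $g_j(t_0)\le1$. Claim 2 of Lemma 6 then bounds $g_j$ by $2e^\Lambda$ on the interval. In the second case, take $t_0=c_j$, which is within $K$ of the mean, and use (12).

Expand $g_j$ in Chebyshev polynomials on this interval. The expansion coefficients are at most $2e^k$ in absolute value, and the $i$th Chebyshev polynomial has coefficient $\ell_1$ norm at most $3^i$. The affine function $\tau_j(x)-t_0$ has coefficient $\ell_1$ norm at most $\sqrt d+N^2+k\le2N^2$. This norm is submultiplicative, and $M\le e^k$. So the coefficient norm of $G^*$ is at most $3(6e^2N^2)^k\le N^{3k}$. □

*Proof of Theorem 1:* By Lemma 2 and (A3), step 1 of the algorithm yields $\|\bar x\|\le N^2$, except with probability at most $6de^{-N^2/\sqrt d}/\alpha\le\varepsilon$. Fix such an origin. Lemma 2 then gives $\mu(\mathcal B^c)\le e^{-N^3}\le\varepsilon$.

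Let $\mathcal L'$ denote (1) with $\nu$ restricted to $\mathcal B$. It differs from $\widetilde{\mathcal L}$ only by the contributions of $\mu$ and $Q$ outside $\mathcal B$. On the coefficient ball, each integrand is at most $N^{10k}(1+\|x\|)^{2k}$. By Lemma 2, this bound has $L^2(\mu)$ norm at most $N^{16k}$. The Cauchy–Schwarz inequality gives, uniformly on the coefficient ball,
$$0\le\mathcal L'-\widetilde{\mathcal L}\le3N^{16k}e^{-N^3/2}/\alpha\le\varepsilon.$$

Since $\widetilde{\mathcal L}\le\mathcal L$, inequality (6) and Lemma 7 imply $\mathbb E\mathcal L'(\widehat G)\le\pi+3\varepsilon$. Lemma 3, applied with $\nu$ restricted to $\mathcal B$, bounds the expected error inside $\mathcal B$ by $25\varepsilon$. Outside $\mathcal B$, only positives are misclassified, and they contribute at most $\varepsilon$. Adding the failure probability of step 1 gives $27\varepsilon$. The cost was bounded in Section IV-A. □

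### C. Lower Bounds

A statistical query (SQ) learner submits functions with values in $[-1,1]$. It receives their expectations under $Q$ or $U$, up to an adversarial error bounded by a given tolerance. It may use unlimited computation and output any classifier.

***Theorem 8:*** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$. In each setting below, every SQ learner making at most $\exp(d^{1/4})$ queries has expected error at least $0.06$ on some instance satisfying (A1)–(A3) with $\sigma=2$.*

1. *$\gamma=\alpha=1$, $\ln^4d\le M\le d^{1/5}$, and the tolerance is $d^{-c\ln M}$.*
2. *$M=1$, $\alpha=1/7$, $d^{-1/5}\le\gamma\le c$, and the tolerance is $d^{-c/\gamma}$.*

For an integer $n\ge3$, put $\beta=\sqrt{5n}$ and $T=8\beta$. Let $\varphi$ be the standard normal density.

***Lemma 9 (Hiding a Gap):*** *Let $I$ be an open interval of length at most $1/(8\beta)$, possibly empty, and let $Z=I\cup\{|t|>T\}$. There is a function $r_I$, zero on $Z$ and with values in $[1/2,3/2]$ elsewhere, such that $r_I\varphi$ and $\varphi$ have the same moments of orders $0,\dots,n$.*

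*Proof:* Let $\mathcal H=\{q(t)e^{-t^2/2}:\deg q\le n\}\subset L^2(dt)$. The Hermite functions are eigenfunctions of $-d^2/dt^2+t^2$, so
$$\|g'\|^2+\|tg\|^2\le(2n+1)\|g\|^2\qquad(g\in\mathcal H).$$
Hence $\|g\|_\infty^2\le\|g\|\|g'\|\le\beta\|g\|^2$. Applying the same inequality at degrees up to $2n$ gives $\|t^ng\|\le\beta^n\|g\|$. It follows that
$$\int_Zg^2\le\Big(\frac18+64^{-n}\Big)\|g\|^2\le\frac{\|g\|^2}2,\qquad \int_Z|g|\le\Big(\frac1{8\sqrt\beta}+\frac{\sqrt{2T}}{8^n}\Big)\|g\|\le\frac{\|g\|}{4\sqrt\beta}.$$

By the first bound, there is a unique $g_0\in\mathcal H$ with $\int_{Z^c}g_0g=\int_Zg$ for all $g\in\mathcal H$. It depends continuously on the endpoints of $I$. Taking $g=g_0$ gives $\|g_0\|\le1/(2\sqrt\beta)$, and so $\|g_0\|_\infty\le1/2$. The function $r_I=(1+g_0)\mathbf 1_{Z^c}$ satisfies $\int(r_I-1)g=0$ on $\mathcal H$, which is the moment condition. □

Split $x$ into one coordinate $x_0$, blocks $x^{(1)},\dots,x^{(M)}$ of dimension $\lfloor(d-1)/M\rfloor$, and unused coordinates. Let $v_1,\dots,v_M$ be independent uniform unit vectors in these blocks. Given intervals $I(x_0)$ as in Lemma 9, let $P_v$ have density
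$$D_v(x)=\prod_jr_{I(x_0)}\big(v_j^\top x^{(j)}\big)$$
with respect to the standard Gaussian measure $P_0$.

***Lemma 10 (Queries):*** *Let $M,n\le d^{1/5}$ and $\delta_0=2d^{-n/10}$. For large $d$, every fixed query $f$ satisfies*
$$\Pr_v\big(|\mathbb E_{P_v}f-\mathbb E_{P_0}f|>\delta_0\big)\le\exp(-d^{1/3}).$$

*Proof:* Put $\rho=d^{-1/5}$. The Hermite coefficients of $r_I-1$ vanish through degree $n$, and their squares sum to at most one. Conditioning on $x_0$ therefore gives
$$\mathbb E_{P_0}(D_v-1)(D_{v'}-1)\le\prod_j\big(1+|v_j^\top v_j'|^{n+1}\big)-1.$$
This is always at most $2^M$. It is at most $2\rho^n$ if all $|v_j^\top v_j'|\le\rho$. For fixed $v$, the latter condition fails with probability at most $2M\exp(-d^{2/5}/4)$, by concentration on the sphere.

Let $V$ be the set on which the deviation exceeds $\delta_0$ with a given sign, and suppose it has probability $q>0$. Average over $v\in V$ and apply the Cauchy–Schwarz inequality to obtain
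$$4\rho^n\le\big\|\mathbb E[D_v-1\mid v\in V]\big\|_{L^2(P_0)}^2\le2\rho^n+2^{M+1}M\exp(-d^{2/5}/4)/q.$$
For large $d$, this forces $q\le\frac12\exp(-d^{1/3})$. Sum over the two signs. □

*Proof of Theorem 8:* We use three standard facts about the Poincaré constant, the least $\sigma^2$ in (A1) [27]. A standard Gaussian conditioned on a convex set has constant at most $1$. Reweighting by a function with values in $[1/2,3/2]$ multiplies the constant by at most $3$. A product measure has the largest constant of its factors.

*Setting 1.* Take $n=\lfloor\ln M/400\rfloor$, $I=\emptyset$, $\pi=1/2$, and $Q=\mu=P_v$. Let $\nu$ be $P_0$ conditioned on $\max_jv_j^\top x^{(j)}\ge T+2$. Assumptions (A1)–(A3) hold with the facets $v_j^\top x^{(j)}\le T$.

Since $T^2\le0.8\ln M$, each of these $M$ independent projections exceeds $T+2$ with $P_0$-probability at least $M^{-1/2}$. So $\nu$ is within total variation distance $e^{-\sqrt M}\le\delta_0/2$ of $P_0$.

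Fix the learner's random bits and answer every query according to $P_0$. This fixes the queries and the output $h$ independently of $v$. By Lemma 10, with probability $1-o(1)$ all answers are valid within $\delta_0$, and the same bound holds for the function $h$. In that case $R(h)\ge1/2-\delta_0$.

*Setting 2.* Take $n=\lfloor1/(1000\gamma)\rfloor$, write $t=v_1^\top x^{(1)}$, and choose $b$ uniformly from $\{0,3\}$. Let $U=P_v$ with
$$I(x_0)=\Big\{t:\ b<x_0+\frac tT<b+\frac1{320n}\Big\}.$$
This interval has length $1/(8\beta)$. Declare $x$ positive when $x_0+t/T\le b$.

The classes are separated by a slab of width at least $1/(500n)\ge2\gamma$, so (A2) holds. The positive class is a Gaussian conditioned on a convex set and reweighted by a function in $[1/2,3/2]$, so (A1) holds. Let $Q$ be $U$ conditioned on $x_0\le-1$. This event has probability above $1/7$ and contains only positives, because $|t|\le T$. Thus (A3) holds.

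Answer queries according to $P_0$ and $P_0(\cdot\mid x_0\le-1)$. By Lemma 10, all answers are valid within $7\delta_0$ with probability $1-o(1)$. The output of this run does not depend on $b$ or $v$.

The slab $1<x_0<2$ has probability above $0.135$. It is entirely negative when $b=0$ and entirely positive when $b=3$. Applying Lemma 10 to the parts of this slab on which $h=+1$ and $h=-1$ shows that the average error is at least $0.067-o(1)$.

In both settings, the stated tolerance exceeds $7\delta_0$ if $c$ is small enough. Averaging over the random bits gives an instance with the claimed error. □

## V. Conclusion

A positive fitting term, a margin term and a calibration term suffice to recover a cluster from an arbitrarily selected part of it, against arbitrary negatives outside a polytope. Measuring the gradient relative to the score keeps the objective convex and lets the facet scores add. This gives a degree polylogarithmic in the number of facets. Theorem 8 shows that SQ learners cannot remove either the number of facets or the margin from the exponent.

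The results are theoretical, and we have run no experiments. The exponents $\log M$ and $\widetilde O(\log^2M)$ do not match. Without (A4), our degree is exponential in $1/\gamma$. The method also assumes an exactly empty margin and uses quasi-polynomially many labeled positives. We do not know whether a bounded number of labeled positives suffices for the same dependence on $M$.

## References

[1] C. Gong, T. Liu, J. Yang, and D. Tao, "Large-margin label-calibrated support vector machines for positive and unlabeled learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.

[2] M. C. du Plessis, G. Niu, and M. Sugiyama, "Convex formulation for learning from positive and unlabeled data," in *Proc. ICML*, 2015.

[3] R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama, "Positive-unlabeled learning with non-negative risk estimator," in *Proc. NIPS*, 2017.

[4] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under selected at random assumption," arXiv:2201.06277, 2022.

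[5] F. Mansouri and S. Ben-David, "Learning from positive and unlabeled examples: Finite size sample bounds," arXiv:2507.07354, 2025.

[6] M. Kato, T. Teshima, and J. Honda, "Learning from positive and unlabeled data with a selection bias," in *Proc. ICLR*, 2019.

[7] Z. Hammoudeh and D. Lowd, "Learning from positive and unlabeled data with arbitrary positive shift," arXiv:2002.10261, 2020.

[8] P. Rigollet, "Generalization error bounds in semi-supervised classification under the cluster assumption," *J. Mach. Learn. Res.*, vol. 8, 2007.

[9] M.-F. Balcan, A. Blum, and K. Yang, "Co-training and expansion: Towards bridging theory and practice," in *Proc. NIPS*, 2004.

[10] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," in *Proc. ICLR*, 2021.

[11] X. Cao and S. S. Vempala, "Contrastive moments: Unsupervised halfspace learning in polynomial time," arXiv:2311.01435, 2023.

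[12] P. K. Kothari and J. Steinhardt, "Better agnostic clustering via relaxed tensor norms," arXiv:1711.07465, 2017.

[13] O. Chapelle and A. Zien, "Semi-supervised classification by low density separation," in *Proc. AISTATS*, 2005.

[14] O. Bousquet, O. Chapelle, and M. Hein, "Measure based regularization," in *Proc. NIPS*, 2003.

[15] A. Corduneanu and T. Jaakkola, "On information regularization," in *Proc. UAI*, 2003.

[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[17] A. R. Klivans, R. O'Donnell, and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. FOCS*, 2008.

[18] A. R. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[19] S. Patel and S. Vempala, "Tight bounds for learning polyhedra with a margin," arXiv:2604.14614, 2026.

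[20] M. Gromov and V. D. Milman, "A topological application of the isoperimetric inequality," *Amer. J. Math.*, vol. 105, 1983.

[21] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

[22] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[23] D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis, "Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals," in *Proc. COLT*, 2022.

[24] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[25] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*. Cambridge Univ. Press, 2014.

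[26] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Relat. Fields*, vol. 107, 1997.

[27] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
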